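# Multiple Testing at the Rate of the Empirical CDF When the Local fdr Has Bounded Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ independent tests in the two-group model, with a known null, $s$ expected signals, and a local fdr of total variation at most $K$. The likelihood ratio may be multimodal, discontinuous, unbounded or flat. Assume that the ideal rejection region has power bounded away from zero, and that on it the mixture density exceeds the null density by a fixed factor. For $s\ge CK\log^2 n$, we construct a randomized procedure that controls the FDR in finite samples and loses only $O(\sqrt{K/s})$ of the ideal power. When the signal proportion is small and $K$ exceeds a constant, this rate is minimax, whereas control of the marginal FDR forces a worst-case loss of order at least $(K/s)^{1/3}$. In the same regime, if the mean overshoot of the false discovery proportion is limited to $\eta\ge C(K/s)^{1/3}$, the minimax loss has order $\sqrt{K/s}+K/(s\eta^2)$. No margin condition is assumed: the FDR constraint itself supplies one.

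## 1 Main Result

### 1.1 Ideal Procedure

The procedure of Benjamini and Hochberg [1995] rejects the smallest p-values, which can be a poor choice when the likelihood ratio is not monotone. The optimal fixed region is a level set of the local fdr (Sun and Cai [2007]). The manuscript Outline [2011] searches for it with the empirical CDF, and argues that this is better than estimating a density, especially where the likelihood ratio is flat. Its convergence theory covers one interval with regular end points.

This leaves a basic question. Is optimal testing as easy as estimating a CDF, or as hard as estimating a density? We show that the answer depends on whether one controls the FDR or the marginal FDR, although the two agree asymptotically on any fixed region (Genovese and Wasserman [2002]).

Let $X_1,\dots,X_n$ be independent p-values, $n\ge3$. Each is null and uniform with probability $\pi_0=1-\epsilon$, and otherwise has density $h$. Write
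$$f=\pi_0+\epsilon h,\qquad F(S)=\int_Sf,\qquad \mathrm{fdr}=\pi_0/f,\qquad s=n\epsilon .$$
If a procedure makes $R$ rejections, $V$ of them false, put $\mathrm{FDP}=V/\max(R,1)$ and
$$\mathrm{FDR}=E\,\mathrm{FDP},\quad \mathrm{mFDR}=\frac{EV}{ER},\quad \mathrm{Pow}=\frac{E(R-V)}{s},\quad \mathrm{Ov}=E(\mathrm{FDP}-\pi_0q)_+ .$$
We call Ov the overshoot. As in Outline [2011], the target level is $\pi_0q$, with $q\in(0,1)$ fixed.

Let $g$ be the decreasing rearrangement of $f$ and $G(t)=\int_0^tg$. Let $S_t$ be a set of length $|S_t|=t$ with $F(S_t)=G(t)$. A *cut level* at $t$ is any number in $[g(t+),g(t-)]$, where $g(1+)=0$. Put
$$r(t)=t/G(t),\qquad r(0)=0,\qquad t_q=\max\{t:r(t)\le q\}.$$
The ideal region $R_q(F)=S_{t_q}$ maximizes $F(S)$ subject to $|S|\le qF(S)$. Its power is $P_q=(G(t_q)-\pi_0t_q)/\epsilon$.

Fix $\gamma>0$. For $0<\epsilon\le1-\gamma$ and $K\ge1$, let $\mathcal F(\epsilon,K)$ be the class of models such that

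- **(A1)** the total variation of fdr is at most $K$;
- **(A2)** $t_q\ge\gamma\epsilon$;
- **(A3)** $f\ge1+2\gamma$ almost everywhere on $R_q(F)$.

Condition (A2) keeps $P_q$ away from zero, and (A3) keeps nearly pure noise out of the ideal region. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $q$ and $\gamma$.

Suppose that $g$ equals a constant $\lambda<1/q$ near $t_q$. The power of $S_t$ is then proportional to $(1-\pi_0r)/(1-\lambda r)$, which is strictly convex in $r=r(t)$. Cutting inside the flat stretch is therefore worse than randomizing between its two ends at the same average level. At either end, the ordering within the stretch does not matter and need not be learned.

To make this quantitative, set $\kappa=1+\gamma$, $B=2/q$, and
$$u(t)=\frac{G(t)-\kappa t}{\epsilon},\qquad \mathcal I=\{t\in[0,1]:G(t)\le Bt\}.$$
An *ideal lottery* with tolerance $\zeta>0$ is a probability measure $\rho$ on $\mathcal I$ attaining
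$$U(\zeta)=\max\Big\{\int u\,d\rho:\ \int r\,d\rho\le q,\ \int(r-q)_+\,d\rho\le\zeta\Big\}.\tag{1.1}$$
It exists because $u$ is continuous and $r$ is lower semicontinuous. The point mass at $0$ is strictly feasible, so there are Lagrange multipliers $\mu,\nu\ge0$ with
$$U(\zeta)=\max_{\mathcal I}\Lambda+\mu q+\nu\zeta,\qquad \Lambda=u-\mu r-\nu(r-q)_+ .$$
The measure $\rho$ is carried by the maximizers of $\Lambda$, and a positive multiplier makes its constraint tight. Evaluating $\Lambda$ at $t_q$ gives
$$U(\zeta)\ge u(t_q)+\nu\zeta.\tag{1.2}$$

**Theorem 1** *Assume (A2) and (A3), and let $\rho$ be an ideal lottery. For $\rho$-almost every $t>0$, we have $c\epsilon\le t\le C\epsilon$ and $u(t)\ge c$. Moreover, there are cut levels $\lambda_t\in[\kappa,B]$ such that, for all $z>0$,*
$$\int_{t>0}\min\Big\{1,\ \frac{|\{x:|f(x)-\lambda_t|\le z\}|}{\epsilon}\Big\}\,d\rho(t)\le C(z+\nu+\zeta).\tag{1.3}$$

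If $\nu$ is small, the lottery rarely cuts where $f$ is flat. If $\nu$ is large, the gain in (1.2) will pay for an inaccurate ordering.

That randomization between thresholds can beat the best fixed region is due to Nie and Wu [2023]; see also Heller and Rosset [2021]. Inequality (1.3) is a form of the margin condition of Polonik [1995] and Mammen and Tsybakov [1999], which gives fast rates for plug-in rules (Audibert and Tsybakov [2007]). In those papers it is an assumption. Here it follows from optimality.

### 1.2 Empirical Procedure

We order the p-values with an undersmoothed histogram, and then solve (1.1) with the empirical CDF along that ordering. For exact validity, we hide the data among synthetic nulls. This device comes from BONuS (Li et al. [2021]); see also Weinstein et al. [2017] and Marandon et al. [2024]. The final coin toss is related to the stochastic rounding of Xu and Ramdas [2023].

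The inputs are $q$, $\gamma$ and a tolerance $\eta$ with $n\eta^2\ge C_0$, where $C_0=C_0(q,\gamma)$ is a large constant. Divide $[0,1]$ into $M=\lfloor n\eta^2/C_0\rfloor$ equal bins.

**Algorithm**

1. Generate independent uniform variables $Y_1,\dots,Y_n$. Pool them with the $X_i$, and give each of the $2n$ points a mark $j\in\{1,2\}$ by a fair coin.

2. For each $j$, order the bins by decreasing number of pooled points carrying the *other* mark. For $t\in\{0,1/M,\dots,1\}$, let $\hat S^j_t$ be the union of the first $Mt$ bins. A point with mark $j$ is *selected at $t$* if it lies in $\hat S_t^j$. Let $R(t)$ and $W(t)$ count the selected $X_i$ and $Y_i$, and put
$$\hat G(t)=\frac{R(t)+W(t)}n-t .$$

3. The *candidates* are $t=0$, with $\hat r(0)=0$, and the $t$ with $\hat G(t)>\kappa t$, with $\hat r(t)=\max\{t/\hat G(t),1/B\}$. Find probabilities $p_t$ on the candidates that maximize $\sum p_t(\hat G(t)-\kappa t)$ subject to
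$$\sum p_t\hat r(t)\le q,\qquad \sum p_t(\hat r(t)-q)_+\le\eta/2.\tag{1.4}$$

4. Draw $\tau$ from $(p_t)$. With probability
$$\alpha=\min\Big\{1,\frac{\hat r(\tau)R(\tau)}{W(\tau)+1}\Big\},$$
reject the hypotheses selected at $\tau$. Otherwise reject none.

Ties in Steps 2 and 3 are broken by fixed rules. The computation consists of two sorts and a small linear program.

**Theorem 2** *(1) If the $n_0$ null p-values are independent, uniform, and independent of the others, then $\mathrm{FDR}\le qn_0/(n+1)$. In particular, $\mathrm{FDR}\le\pi_0q$ in every two-group model.*

*(2) In every two-group model, $\mathrm{Ov}\le\eta$.*

Neither part requires (A1)–(A3).

### 1.3 Convergence rate of the randomized procedure

**Theorem 3** *There is a constant $C_1$ such that, if $C_1(K/s)^{1/3}\le\eta\le(\log n)^{-1/2}$, then for every model in $\mathcal F(\epsilon,K)$,*
$$P_q-\mathrm{Pow}\le C\Big(\eta^2+\frac K{s\eta^2}\Big).$$

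The noise of the histogram has order $\eta$, but only its square enters the loss. The choice $\eta=(K/s)^{1/4}$ gives a loss of order $\sqrt{K/s}$, and the overshoot tends to zero with $K/s$.

The lower bound applies to all procedures, including randomized ones that know $\epsilon$ and $K$.

**Theorem 4** *There are positive constants $\gamma_0,\epsilon_0,K_0,c,C$, depending only on $q$, with the following property. Let $\gamma\le\gamma_0$, $\epsilon\le\epsilon_0$, $K\ge K_0$ and $s\ge CK$.*

*(1) For any $\eta>0$, a procedure with $\mathrm{FDR}\le\pi_0q$ and $\mathrm{Ov}\le\eta$ throughout $\mathcal F(\epsilon,K)$ satisfies*
$$\sup_{\mathcal F(\epsilon,K)}(P_q-\mathrm{Pow})\ge c\min\Big\{\Big(\frac Ks\Big)^{1/3},\ \sqrt{\frac Ks}+\frac K{s\eta^2}\Big\}.$$

*(2) A procedure with $\mathrm{mFDR}\le\pi_0q$ throughout $\mathcal F(\epsilon,K)$ satisfies*
$$\sup_{\mathcal F(\epsilon,K)}(P_q-\mathrm{Pow})\ge c(K/s)^{1/3}.$$

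Running the algorithm with tolerance $\min\{\eta,(K/s)^{1/4}\}$ gives the following corollary.

**Corollary 1.1** *Under the conditions of Theorem 4, let $s\ge CK\log^2n$ and $C_1(K/s)^{1/3}\le\eta\le1$. Over procedures with $\mathrm{FDR}\le\pi_0q$ and $\mathrm{Ov}\le\eta$ throughout the class,*
$$\inf\ \sup_{\mathcal F(\epsilon,K)}(P_q-\mathrm{Pow})\ \asymp\ \sqrt{\frac Ks}+\frac K{s\eta^2}.\tag{1.5}$$

The case $\eta=1$ is FDR control alone. For fixed $K\ge K_0$ and large $n$, the result covers $\epsilon=n^{-\beta}$ for every $\beta\in(0,1)$, with no logarithmic factor in the rate.

### 1.4 Compare to locfdr

Methods based on the local fdr usually aim at the mFDR. By Theorem 4(2), no method that controls the mFDR on the class can improve on the cube-root rate familiar from density estimation. This includes methods built on the CDF. Under FDR control the square-root rate is available, and by (1.5) it requires a worst-case overshoot of order $(K/s)^{1/4}$.

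Chi [2007] and Chen et al. [2018] give asymptotic results for data-driven intervals. Zhao [2022] proves root-$n$ convergence of the rejected proportion to that of the best single interval, for smooth densities and with asymptotic mFDR control. Huang and Xu [2026] prove consistency of a kernel procedure when the likelihood ratio has no flat part. Marandon et al. [2024] combine finite-sample FDR control with power bounds of first order in the learning error. Nie and Wu [2023] give a data-driven rule that approaches their randomized oracle asymptotically. To our knowledge, neither the rate (1.5) nor the gap between the FDR and mFDR learning rates was known.

### 1.5 Multi-mode

The local fdr is a monotone function of $h$ with values in $[0,1]$. A likelihood ratio with $\ell$ modes therefore satisfies (A1) with $K=2\ell$, and Theorem 3 applies to it under (A2) and (A3). Condition (A1) also allows arbitrarily many small oscillations. The lower bound uses these, so we do not claim that the rate is optimal for the smaller class with $\ell$ modes.

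## 2 More of the Ideal Procedure

The ideal region is the best fixed region, but not always the best procedure. Let $P_n^*$ be the supremum of the power over all procedures that know the model and have $\mathrm{FDR}\le\pi_0q$. This is the oracle of Heller and Rosset [2021], whose limit was found by Nie and Wu [2023]. Rejecting on $R_q(F)$ has FDR at most $\pi_0q$, so $P_n^*\ge P_q$.

**Theorem 5** *Suppose that $\epsilon\ge\gamma$ is known, and that $f\le B$ for a known constant $B\ge2/q$. Let the constants also depend on $B$, and let $s\ge CK\log^2n$. Run the algorithm with this $B$, with $\kappa=\pi_0$ and $\eta=(K/s)^{1/4}$, and without the second constraint in (1.4). Then $\mathrm{FDR}\le\pi_0q$, and for every such model in $\mathcal F(\epsilon,K)$,*
$$P_n^*-\mathrm{Pow}\le C\sqrt{K/s}.$$

The densities used to prove Theorem 4 are bounded by $2/q$. This rate is therefore also minimax when the conditions of that theorem hold.

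## 3 Appendix

We treat two settings together. *Setting I* is that of Section 1. *Setting II* is that of Theorem 5, where $\kappa=\pi_0$ and $\mathcal I=[0,1]$. In both, $g(t_q-)\ge\kappa+\gamma$ and $|\{f\ge\kappa\}|\le\epsilon/\gamma$.

**Proof of Theorem 1:**

We also show that in Setting II, (1.3) holds without the term $\zeta$.

Measure lengths and masses in units of $\epsilon$, that is, replace $G(t)$ by $G(\epsilon t)/\epsilon$. Then $u=G-\kappa t$, $t_q\ge\gamma$, $r(t_q)=q$ and $u(t_q)\ge\gamma^2$.

*Size of a maximizer.* Let $t>0$ maximize $\Lambda$, and write $b=G(t)$ and $r=r(t)\in[1/B,1]$. If $g(t-)<\kappa$, then $t>t_q$ and a small decrease of $t$ increases $\Lambda$. Hence $\kappa\le g(t-)\le b/t\le B$, and $t\le1/\gamma$.

Comparing $t$ with $0$ and with $t_q$ gives $u(t)\ge\mu r\ge\mu/B$ and $u(t)\ge\gamma^2-\mu q$. Therefore
$$\frac{\gamma^2}{1+qB}\le u(t)\le b\le Bt\le \frac B\gamma .$$
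This proves the first assertion. For (1.3), we may assume that $z$ and $\nu$ are below a small constant. Where no other choice is specified, take $\lambda_t=g(t-)$.

*Small $\mu$.* For $t'<t_q$, we have $u(t_q)-u(t')\ge\gamma(t_q-t')$ and
$$q-r(t')\le(t_q-t')/G(t_q)\le(t_q-t')/\gamma.$$
So if $\mu<\gamma^2$, no maximizer lies below $t_q$. Since $r>q$ above $t_q$ and $\int r\,d\rho\le q$,
$$\mu<\gamma^2\quad\Longrightarrow\quad\rho\text{ is the point mass at }t_q.\tag{3.1}$$

Call $t$ *interior* if $r(t)\ge3q/4$, or if we are in Setting II. Then $[2t/3,t]\subset\mathcal I$; in Setting I this follows from $G(t)\le4t/(3q)=2Bt/3$.

If $\mu=0$, the points that are not interior have no mass, by (3.1). If $\mu>0$, then $\int r\,d\rho=q$, so $\int(q-r)_+d\rho\le\zeta$ and their mass is at most $4\zeta/q$. It remains to bound the integrand of (1.3) by $C(z+\nu)$ at interior points.

*Curvature.* Let $x\ne0$ and $0<t+x\in\mathcal I$, and put $y=(G(t+x)-b)/x$. Then
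$$r(t+x)-r=\frac{x(1-ry)}{b+xy}.$$
Maximality gives $x(y-\kappa)\le\mu(r(t+x)-r)+\nu|r(t+x)-r|$. Multiplying by $b+xy$ and rearranging,
$$x^2y(y-\kappa)\le Ax(\lambda-y)+\nu|x|\,|1-ry|,\qquad A=b+\mu r,\quad\lambda=\frac{\mu+\kappa b}{A}.\tag{3.2}$$
Here $b\le A\le2b$ and $\lambda-\kappa=\mu u(t)/(Ab)\ge c\mu$.

Divide (3.2) by $|x|$ and let $x\to0$ from each side. This gives
$$g(t+)\le\lambda+C\nu,\qquad g(t-)\ge\lambda-C\nu,\tag{3.3}$$
where the first inequality is trivial at the right end point. Choose $c_1\in(0,\gamma/4]$ so that $\mu\ge\gamma^2$ implies $\lambda-\kappa\ge c_1$.

Suppose that $\lambda-\kappa\ge c_1$. Let $\lambda_t$ be the cut level nearest to $\lambda$. Then $\lambda_t\in[\kappa,B]$, and $|\lambda_t-\lambda|\le C\nu$ by (3.3). Up to a null set, $\{|g-\lambda_t|\le z\}$ is an interval $[t-x_-,t+x_+]$.

Apply (3.2) with $x=x_+$ and with $x=-\min(x_-,t/3)$, whenever these are nonzero. In both cases $|y-\lambda|\le z+C\nu\le c_1/2$. Hence $y(y-\kappa)\ge c_1^2/4$, and $|x|\le C(z+\nu)$. Since $x_-\le t$, we obtain $x_-+x_+\le C(z+\nu)$.

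Suppose instead that $\lambda-\kappa<c_1$. By (3.1), only $t=t_q$ matters. By (3.3), $g(t+)\le\kappa+\gamma/2$, whereas $g(t-)\ge\kappa+\gamma$. Take $\lambda_t=\kappa+3\gamma/4$. The set in (1.3) is then null for $z<\gamma/4$. □

**Two lemmas.** Their proofs follow that of Theorem 3.

Let $V(t)$ count the null hypotheses selected at $t$, and put $T(t)=R(t)-V(t)$. Extend $\hat S^j_t$ to all $t\in[0,1]$ by adding an initial part of the next bin. Put
$$\tilde G(t)=\tfrac12\{F(\hat S_t^1)+F(\hat S_t^2)\}\le G(t),\qquad k=n/M,\qquad\delta=k^{-1/2}.$$
Thus $C_0\eta^{-2}\le k\le2C_0\eta^{-2}$. With maxima taken over the grid, define
$$\Delta_x=\max_t\frac{|V(t)/n-\pi_0t|+|W(t)/n-t|}{t+x},\qquad \Delta=\Delta_\epsilon+\frac1\epsilon\max_t\Big|\frac{T(t)}n-\tilde G(t)+\pi_0t\Big|.$$
Then $|\hat G(t)-\tilde G(t)|\le\Delta(t+\epsilon)$ on the grid.

**Lemma 3.1** *In every two-group model, $E\Delta_x^2\le C/(nx)$ for $x>0$, and $E\Delta^2\le C/s$.*

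**Lemma 3.2** *Take $c_0$ small enough, then $C_0$ large enough, then $C_1$ large enough. Under the conditions of Theorem 3, in either setting, there is an event $\mathcal A$ with $P(\mathcal A^c)\le C/(c_0^2s\eta^2)$ and the following property. For an ideal lottery $\rho$, put*
$$d_t=\frac{G(t)-\tilde G(t)}\epsilon+\Delta+\frac1{M\epsilon}.$$
*On $\mathcal A$, we have $\Delta\le c_0\eta$, and $d_t\le c_0\eta$ for $\rho$-almost every $t>0$. Moreover,*
$$E\Big[1_{\mathcal A}\int_{t>0}d_t\,d\rho\Big]\le C\Big\{\delta(\delta+\nu+\zeta)+\frac{Kk}s+\frac1{\sqrt s}\Big\}.\tag{3.4}$$
*The constant $C$ does not depend on $c_0,C_0,C_1$. In Setting II the term $\zeta$ is absent.*

**Proof of Theorem 2:**

(1) Condition on the marked non-null points, on the unordered collection of the other $n_0+n$ marked points, and on the random number used to draw $\tau$. Steps 2 and 3 use only the pooled sample. Hence $\tau$, $\hat r(\tau)$ and the selected points are now fixed, and $V(\tau)$ is hypergeometric.

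If a fixed number of balls is drawn without replacement from $n_0$ white and $n$ black balls, giving $V$ white and $W$ black, then $E[V/(W+1)]\le n_0/(n+1)$ (Li et al. [2021], Lemma 1). Consequently,
$$\mathrm{FDR}\le E\Big[\hat r(\tau)\frac{V(\tau)}{W(\tau)+1}\Big]\le\frac{n_0}{n+1}E\hat r(\tau)\le\frac{qn_0}{n+1}.$$

(2) If anything is rejected, then $\hat G(\tau)>\tau\ge1/M$, and
$$\mathrm{FDP}\cdot\hat G(\tau)\le V(\tau)/n+|W(\tau)/n-\tau|\le\pi_0\tau+2\tau\Delta_{1/M}.$$
So $\mathrm{FDP}\le\pi_0\hat r(\tau)+2\Delta_{1/M}$. By (1.4) and Lemma 3.1, $\mathrm{Ov}\le\eta/2+C\delta\le\eta$ for large $C_0$. □

**Proof of Theorem 3:**

Define $\hat u$ and $\tilde u$ as $u$, with $\hat G$ and $\tilde G$ in place of $G$. Let $\rho$ be an ideal lottery with tolerance $\zeta\le\eta/4$.

*Transfer of the lottery.* Work on $\mathcal A$, and let $t'$ be $t$ rounded up to the grid. For $\rho$-almost every $t>0$,
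$$t'\le t+\epsilon d_t,\qquad\hat G(t')\ge G(t)-C\epsilon d_t .$$
By Theorem 1, and since $r(t)\ge1/B$, for small $c_0$ the point $t'$ is a candidate with
$$\hat r(t')\le(1+Cd_t)r(t),\qquad\hat u(t')\ge u(t)-Cd_t.$$
Move the fraction $w_t=(1+Cd_t)^{-1}$ of the mass at $t$ to $t'$, and all other mass to $0$. Then
$$w_t\hat r(t')\le r(t),\qquad w_t(\hat r(t')-q)_+\le(r(t)-q)_++Cd_t.$$
For small $c_0$, the new lottery satisfies (1.4). Since $u\le1$, it follows that
$$\sum p_t\hat u(t)\ge U(\zeta)-C\int_{t>0}d_t\,d\rho.$$

On $\mathcal A$, every candidate is at most $C\epsilon$. This is trivial in Setting II. In Setting I it follows from
$$(1+\gamma)t\le\hat G(t)\le t+\epsilon+\Delta(t+\epsilon).$$
Hence $|\hat u(\tau)-\tilde u(\tau)|\le C\Delta$, and the two lemmas give
$$E\big[1_{\mathcal A}\{\tilde u(\tau)-U(\zeta)\}\big]\ge-C_*\Big\{\delta(\delta+\nu+\zeta)+\frac{Kk}s+\frac1{\sqrt s}\Big\},\tag{3.5}$$
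where $C_*$ does not depend on $C_0$ or $C_1$.

*Cancellation of $\nu$.* Choose $\zeta=2C_*\delta$, which is at most $\eta/4$ for large $C_0$. Since $s\eta^2\ge C_1^3$, we have $P(\mathcal A)\ge1/2$ for large $C_1$. By (1.2),
$$P(\mathcal A)\{U(\zeta)-u(t_q)\}\ge C_*\nu\delta.$$
Adding this to (3.5) removes $\nu$. Using $2s^{-1/2}\le\eta^2+1/(s\eta^2)$, we obtain
$$E\big[1_{\mathcal A}\{\tilde u(\tau)-u(t_q)\}\big]\ge-C\Big(\eta^2+\frac K{s\eta^2}\Big).\tag{3.6}$$

*The final coin.* For $\tau>0$, put $\omega=|W(\tau)/n-\tau|+1/n$. Since $\tau\le\hat r(\tau)\hat G(\tau)$ and $\hat r(\tau)\ge1/B$,
$$\frac{W(\tau)+1}n\le\tau+\omega\le\hat r(\tau)\Big\{\frac{R(\tau)}n+(1+B)\omega\Big\}.$$
Therefore $(1-\alpha)R(\tau)/n\le(1+B)\omega$. On $\mathcal A$, $\omega\le C\epsilon\Delta+1/n$. As $\mathrm{Pow}=E[\alpha T(\tau)]/s$,
$$\mathrm{Pow}\ge E\Big[1_{\mathcal A}\frac{\tilde G(\tau)-\pi_0\tau}\epsilon\Big]-\frac C{\sqrt s}.\tag{3.7}$$

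*From $\kappa$ to $\pi_0$.* Let $\lambda_q=g(t_q-)\in[\kappa+\gamma,B]$. Concavity of $G$ gives $\tilde G(\tau)\le G(t_q)+\lambda_q(\tau-t_q)$, so
$$\tilde u(\tau)-u(t_q)\le(\lambda_q-\kappa)(\tau-t_q)/\epsilon.$$
Since $\kappa\ge\pi_0$,
$$\frac{\tilde G(\tau)-\pi_0\tau}\epsilon-P_q=\tilde u(\tau)-u(t_q)+(\kappa-\pi_0)\frac{\tau-t_q}\epsilon\ge\frac{\lambda_q-\pi_0}{\lambda_q-\kappa}\{\tilde u(\tau)-u(t_q)\}.$$
The factor on the right is nonrandom and lies in $[1,B/\gamma]$. Combine this with (3.6), (3.7), $P_q\le1$ and the bound on $P(\mathcal A^c)$. □

**Proof of the Lemmas.**

*Lemma 3.1:* Consider $m\le n$ independent, identically distributed trials and nested events with probabilities $p(t)\le\bar p\le1$. Their counts satisfy
$$E\max_t(N(t)-mp(t))^2\le Cn\bar p.$$
To see this, condition on the count of the largest event and apply the DKW inequality, and then use the binomial variance of that count.

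Fix a mark $j$. Condition on all marks and on the points with the other mark. The sets $\hat S^j_t$ are then fixed and nested, so the bound applies to the real points with mark $j$, and also to the synthetic ones. Each of these groups has size $m\sim\mathrm{Bin}(n,1/2)$. Replacing $m$ by $n/2$ adds an error of mean square at most $n\bar p^2$.

Now sum over $j$. For $T$, take $\bar p=\epsilon$. For $V$ and $W$ on $t\le2^ix$, take $\bar p=\min(1,2^ix)$. Splitting the range of $t$ dyadically,
$$E\Delta_x^2\le C\sum_{i\ge0}\frac{2^ix/n}{(2^ix)^2}\le\frac C{nx}.$$
The bound on $E\Delta^2$ follows.

*Lemma 3.2:* Fix a mark and drop it from the notation. Let $N_I$ be the count used to order bin $I$. On $I$, put $\check f=2N_I/k-1$ and $\bar f=MF(I)$. Then $N_I$ is a sum of independent Bernoulli variables and $E\check f=\bar f$.

Let $\kappa_0=1+\gamma/2$ in Setting I, and $\kappa_0=0$ in Setting II. Put
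$$f_*=\max(f,\kappa_0),\qquad\hat f=\min\{2B,\max(\check f,\kappa_0)\}.$$
Define $e=0$ where $\hat f=2B\le f$, and $e=|\hat f-f_*|$ elsewhere.

Call a bin *high* if $\bar f>3B$. In Setting I, call it *low* if $\bar f\le1+\gamma/4$; in Setting II no bin is low. Let $\Omega$ be the union of the remaining bins. Then $|\Omega|\le4\epsilon/\gamma$ and $F(\Omega)\le C\epsilon$. Put
$$\xi=|\check f-\bar f|\,1_\Omega,\qquad\beta=\begin{cases}(3B-f)_+&\text{on high bins},\\|f-\bar f|&\text{elsewhere}.\end{cases}$$

*Bias.* We have $\int_I|f-\bar f|=2\int_I(\bar f-f)_+$. So on every bin, $\int_I\beta$ is at most $2/M$ times the oscillation of $\min(f,3B)$ on $I$. This truncated density is a $(9B^2/\pi_0)$-Lipschitz function of fdr. By (A1),
$$\int\beta+\frac1M\le\frac{CK}M=C\epsilon\frac{Kk}s\le C\epsilon\,\frac{2C_0\eta}{C_1^3}.\tag{3.8}$$

*Noise.* On $\Omega$, $EN_I\le2Bk$, so $E\xi(x)^4\le C\delta^4$ and $E\int\xi\le C\epsilon\delta$. Resampling one marked point changes $\int\xi$ by at most $4/n$, and only if its old or new position is in $\Omega$. The Efron–Stein inequality gives $\mathrm{Var}\int\xi\le C\epsilon/n$.

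Let $c'$ be a small multiple of $c_0$. Let $\mathcal A$ be the event that $\Delta\le c'\eta$ and that, for both marks,

- $\check f\ge2B$ on every high bin, and $\check f\le\kappa_0$ on every low bin;
- $\int\xi\le c'\eta\epsilon$.

For large $C_0$, the Chernoff and Chebyshev inequalities give
$$P(\mathcal A^c)\le2M\exp(-ck)+C/(c_0^2s\eta^2).$$
The first term is at most $2/n$ because $k\ge C_0\log n$. Checking the three kinds of bins shows that $e\le\xi+\beta$ on $\mathcal A$. For large $C_1$, (3.8) then gives $\int e+1/M\le2c'\eta\epsilon$ on $\mathcal A$.

*The ordering error.* Work on $\mathcal A$, and let $t>0$ and $\lambda_t$ be as in Theorem 1. Note that $f_*=f$ on $S_t$, and that $S_t$ maximizes $\int_Sf_*$ among sets of length $t$.

If $\hat f=2B$ somewhere outside $\hat S_t$, then $\hat f=2B$ throughout $\hat S_t$. In that case
$$\int e\ge\int_{\hat S_t}(2B-f_*)\ge2Bt-G(t)\ge Bt\ge c\epsilon,$$
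which is impossible for small $c_0$. Also, $f\le\lambda_t\le B$ outside $S_t$. Hence $e=|\hat f-f_*|$ on $Z=S_t\triangle\hat S_t$.

The two sets have equal length, and $\hat S_t$ maximizes the integral of $\hat f$. Therefore
$$D:=\int_Z|f_*-\lambda_t|=\int_{S_t}f_*-\int_{\hat S_t}f_*\le\int_Ze.$$
Since $\lambda_t\in[\kappa,B]$, we have $|f-\lambda_t|\le C|f_*-\lambda_t|$. Thus
$$G(t)-F(\hat S_t)=\int_Z|f-\lambda_t|\le CD\le C\int e.$$
This proves $d_t\le c_0\eta$. Writing $D=2D-D$ also gives
$$D\le\int(2e-|f_*-\lambda_t|)_+\le2\int\beta+\int_\Omega(2\xi-c|f-\lambda_t|)_+ .$$
By Fubini's theorem and Markov's inequality, the last integral has expectation at most
$$C\int_0^\infty\big|\Omega\cap\{c|f-\lambda_t|\le z\}\big|\,\min(1,\delta^4/z^4)\,dz .$$
By (1.3) and $|\Omega|\le C\epsilon$, its integral against $\rho$ is at most $C\epsilon\delta(\delta+\nu+\zeta)$, without $\zeta$ in Setting II. Together with (3.8) and Lemma 3.1, this proves (3.4). □

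**Proof of Theorem 4:**

We use an Assouad hypercube, as in Audibert and Tsybakov [2007]. The additional task is to bound what a procedure can gain by randomizing its level. Constants here depend only on $q$.

*The models.* Fix $\lambda\in(1,1/q)$ close to $1$ and a small $\epsilon_0\le1/2$, so that
$$2q(\lambda-\pi_0)\le(1-\lambda q)(1-\pi_0q)\quad\text{for all }\epsilon\le\epsilon_0.\tag{3.9}$$
For $m\in(0,1]$, define $H$ and $a$ by
$$H=\frac1q+\frac m2\Big(\frac1q-\lambda\Big),\qquad a\{H-\pi_0+m(\lambda-\pi_0)\}=\epsilon.$$
Then $a\asymp\epsilon$, and $2a<1$ for small $\epsilon_0$. Let $\bar f$ equal $H$, $\lambda$ and $\pi_0$ on consecutive intervals $I_1,I_2,I_3$ of lengths $a$, $ma$ and $1-a-ma$. It is a density; write $\bar F,\bar G,\bar r$ for the associated quantities. Put
$$t_0=a(1+m/2),\qquad b_0=\bar G(t_0)=t_0/q,\qquad u_0=b_0(1-\pi_0q).$$

Let $0<\delta\le(\lambda-1)/2$ and $J=\lfloor K/(8\delta)\rfloor$, so that $J\ge K/(16\delta)$ for large $K_0$. Split $I_2$ into $J$ equal cells. For $\sigma\in\{-1,1\}^J$, obtain $f_\sigma$ from $\bar f$ by adding $\sigma_j\delta$ on the left half of cell $j$ and subtracting it on the right half.

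The local fdr of $f_\sigma$ has variation at most $1+4J\delta\le K$. The union of $I_1$ and the raised half cells has length $t_0$ and mass $b_0+\delta ma/2$, so $t_q\ge t_0$. At $t=a+ma$ we have $r(t)=\bar r(t)>q$, so $t_q<a+ma$. Hence every $f_\sigma$ belongs to $\mathcal F(\epsilon,K)$ for small $\gamma_0$, and
$$\epsilon P_q\ge u_0+\delta ma/2.\tag{3.10}$$

*The gain from randomization.* Put $\mu_0=b_0(\lambda-\pi_0)/(1-\lambda q)\asymp\epsilon$. By (3.9), $\mu_0q\le u_0/2$. Let
$$\varphi(t)=\bar G(t)-\pi_0t-u_0-\mu_0(\bar r(t)-q).$$
For $t=t_0+x\in I_2$, direct calculation gives
$$\bar r(t)-q=\frac{(1-\lambda q)x}{b_0+\lambda x},\qquad\varphi(t)=\frac{\lambda(\lambda-\pi_0)x^2}{b_0+\lambda x}.$$
So on $I_2$ we have $|\bar r-q|\le m$ and $\varphi\le C_2\epsilon m|\bar r-q|$. For $t>0$ outside $I_2$, $\varphi$ is no larger and $|\bar r-q|$ is no smaller than at the nearer end of $I_2$.

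Define
$$w(r)=\mu_0(r-q)+C_2\epsilon m\min(m,|r-q|).$$
Take $m\le m_0$, with $m_0$ so small that $C_2\epsilon m\le\mu_0$. Then $w$ is nondecreasing and $C\epsilon$-Lipschitz. Since $\bar F(S)\le\bar G(|S|)$, every set of positive length satisfies
$$\bar F(S)-\pi_0|S|\le u_0+w\big(|S|/\bar F(S)\big).\tag{3.11}$$

*The posterior.* Give $\sigma$ the uniform prior; expectations now include it. Let $p_i=E[f_\sigma\mid X_l,\ l\ne i]$ be the conditional density of $X_i$ given the others. The posterior null probability of hypothesis $i$ is $\pi_0/p_i(X_i)$. For the rejection set $\mathcal R$, put
$$\tilde b=\frac{|\mathcal R|}n,\qquad\tilde a=\frac1n\sum_{i\in\mathcal R}\frac1{p_i(X_i)},\qquad\tilde r=\frac{\tilde a}{\tilde b}\quad(0/0=0).$$
The average power is $E(\tilde b-\pi_0\tilde a)/\epsilon$. In part (1), $E\tilde r\le q$, and Jensen's inequality gives $E(\tilde r-q)_+\le2\eta$. In part (2), $E(\tilde a-q\tilde b)\le0$.

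Let $N_l$ count the observations in $I_l$, and put
$$D_1=\sum_{l=1}^3\Big|\frac{N_l}n-\bar F(I_l)\Big|,\qquad D_2=\frac1n\sum_i\Big|\frac1{p_i(X_i)}-\frac1{\bar f(X_i)}\Big|.$$
Each $N_l$ is binomial with mean $n\bar F(I_l)$ and variance at most $Cs$. Hence $ED_1\le C\epsilon/\sqrt s$.

Two densities that differ in one sign have $\chi^2$ divergence at most $4\delta^2ma/J$. Pinsker's inequality and the convexity of total variation give
$$E\big|E[\sigma_j\mid X_l,\ l\ne1]\big|\le(2n\delta^2ma/J)^{1/2}.$$
Consequently,
$$ED_2=E\int\frac{|p_1-\bar f|}{\bar f}\le C\epsilon\delta m\,(sm\delta^3/K)^{1/2}.$$

*The power of a procedure.* Let $R_l$ count the rejections in $I_l$. Choose a set $S$ with $\bar F(S\cap I_l)=\min\{R_l/n,\bar F(I_l)\}$. Then $\bar F(S)\ge\tilde b-D_1$ and $|S|\le\tilde a+D_2$. We claim that
$$\tilde b-\pi_0\tilde a\le u_0+w(\tilde r)+C(D_1+D_2).\tag{3.12}$$
If $\tilde b\le u_0/2+D_1$, this holds because $w\ge-\mu_0q\ge-u_0/2$. Otherwise $\tilde b\ge c\epsilon$ and $|S|>0$. As $|S|/\bar F(S)\le2$, we then have
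$$\tilde r\ge|S|/\bar F(S)-C(D_1+D_2)/\epsilon,$$
and (3.12) follows from (3.11).

The function $w$ obeys both bounds
$$w(r)\le\mu_0(r-q)+C_2\epsilon m^2,\qquad w(r)\le(\mu_0-C_2\epsilon m)(r-q)+2C_2\epsilon m(r-q)_+.$$
So in part (1), $Ew(\tilde r)\le C\epsilon m\min(m,\eta)$. By (3.10) and (3.12), the average of $P_q-\mathrm{Pow}$ is at least
$$c\delta m-Cm\min(m,\eta)-C\delta m(sm\delta^3/K)^{1/2}-Cs^{-1/2}.\tag{3.13}$$

In part (2), the Neyman–Pearson inequality $\bar F(S)-\lambda|S|\le b_0(1-\lambda q)$ gives
$$\tilde b-\lambda\tilde a\le b_0(1-\lambda q)+D_1+\lambda D_2.$$
Insert this in the identity
$$(1-\lambda q)(\tilde b-\pi_0\tilde a)=(1-\pi_0q)(\tilde b-\lambda\tilde a)+(\lambda-\pi_0)(\tilde a-q\tilde b).$$
It follows that $E(\tilde b-\pi_0\tilde a)\le u_0+CE(D_1+D_2)$. Thus (3.13) holds with $\eta=0$.

*Choice of parameters.* Take
$$\delta=C_3\max\Big\{(K/s)^{1/3},\ \min\big(\eta,(K/s)^{1/4}\big)\Big\},\qquad m=\frac{c_3K}{s\delta^3},$$
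with $c_3\le1$ small and $C_3\ge1$ large. Then $m\le m_0$ and $\min(m,\eta)\le\delta/C_3$. Also $\delta\le(\lambda-1)/2$ once $s\ge CK$.

The first three terms of (3.13) sum to at least $cK/(s\delta^2)$, which is at least $c\sqrt{K/s}$. For large $K_0$, the last term removes at most half of this. Finally, $K/(s\delta^2)$ has the order stated in each part. □

**Proof of Theorem 5:**

The proof of Theorem 2(1) applies unchanged. Use the ideal lottery with $\zeta=1$. Its second constraint is slack, so $\nu=0$.

In the proof of Theorem 3, the restriction $\zeta\le\eta/4$ served only the second constraint in (1.4), which is now absent. Hence (3.5) holds without $\nu$ and $\zeta$ on its right side. Together with (3.7) and $U(1)\le1$, it gives
$$\mathrm{Pow}\ge U(1)-C\sqrt{K/s}.$$
It remains to show that $P_n^*\le U(1)+C/\sqrt n$, a finite-sample form of the converse of Nie and Wu [2023].

For any procedure, define $\tilde a,\tilde b,\tilde r$ as above with $p_i=f$. Write $1/f(X_i)=Q(Z_i)$, where $Q$ is the quantile function of $1/f(X_1)$ and the $Z_i$ are independent and uniform. Let $D$ be their Kolmogorov–Smirnov statistic.

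Suppose that $\tilde b>0$, and put $y=(\tilde b-D)_+$ and $\theta=y/\tilde b$. Since $Z_{(i)}\ge i/n-D$,
$$\tilde a\ge\frac1n\sum_{i\le n\tilde b}Q(Z_{(i)})\ge\int_0^yQ=:t,\qquad\text{and}\quad G(t)=y.$$
Thus $\tilde r\ge\theta r(t)$. Using $\max\Lambda\ge0$ and $(1-\theta)\tilde b\le D$,
$$\frac{\tilde b-\pi_0\tilde a}\epsilon-\mu\tilde r\le\theta\Lambda(t)+(1-\theta)u(t)+\frac D\epsilon\le\max\Lambda+\frac{2D}\epsilon.$$
The final bound also holds when $\tilde b=0$. FDR control means $E\tilde r\le q$, and the DKW inequality gives $ED\le C/\sqrt n$. Taking expectations and using $\epsilon\ge\gamma$, the power is at most $\max\Lambda+\mu q+C/\sqrt n=U(1)+C/\sqrt n$. □
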